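# Portfolios of Three Strategies Approximately Solve Every Zero-sum Matrix Game under Simultaneous Regret Matching+

Claude

*Autonomous unpublished manuscript*

## Abstract

A large game is often solved by restricting the opponent to a small portfolio of strategies and running regret matching on the restricted game. Drabent, Kubíček and Lisý showed that small portfolios can fail when the restricted equilibrium is selected adversarially. We prove that when Regret Matching+ (RM+) makes the selection, a size independent of both the game and the accuracy suffices. Every zero-sum matrix game has, for every $\epsilon>0$, a portfolio of at most three mixed strategies on which RM+, with zero initial regrets and simultaneous updates, has limiting exploitability at most $\epsilon$ in the original game. If the unrestricted player has an action that no equilibrium uses, two strategies suffice and can be computed in polynomial time. Three strategies also suffice for CFR and CFR+ in zero-sum extensive-form games with perfect recall and generic payoffs, provided the opponent can resign and chooses from the portfolio once. In general, neither a single mixed strategy nor a proper subset of the pure strategies is enough. Our constructions start from an exact equilibrium of the original game.

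## 1 Introduction

Depth-limited solvers for imperfect-information games replace the opponent's enormous strategy space by a handful of strategies (Brown, Sandholm and Amos 2018; Brown and Sandholm 2019). This portfolio often consists of an approximate equilibrium, called the blueprint, and a few biased copies of it. The restricted game is then solved by a form of regret matching.

Drabent, Kubíček and Lisý (2025) formalized the quality of a portfolio as the exploitability, in the original game, of the strategy computed against it. This depends on which equilibrium of the restricted game is selected. For the worst selection, they give games with $n$ actions in which every portfolio of size $k$ loses a fraction $1/k-1/n$ of the payoff range. They single out the selection made by RM+ as the one that matters in practice, and study it experimentally. This leaves a basic question: how large must a portfolio be for the solver that is actually run on it?

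We answer this question for simultaneous RM+ up to one strategy.

1. **We prove that three mixed strategies suffice** for arbitrarily small limiting exploitability in every matrix game (Theorem 5).
2. **We construct two-strategy portfolios in polynomial time** whenever player 1 has an action that no equilibrium uses. They consist of an equilibrium strategy and one biased copy (Theorem 6).
3. **We extend the size bound to CFR and CFR+**, with simultaneous or alternating updates. Here the opponent must be able to resign, and the payoffs must satisfy a generic no-tie condition (Theorem 9).
4. **We show that simpler portfolios fail.** Pure portfolios may need every action, and a single mixed strategy may incur a constant loss (Propositions 3 and 4).

As in the model of Drabent et al., the opponent chooses from the portfolio once, before play. The constructions use an exact equilibrium and exact arithmetic, and we do not bound the number of solver iterations.

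## 2 Related Work

The closest work is Drabent et al. (2025). They prove NP-hardness of portfolio selection by a reduction that selects pure strategies, and they construct portfolios by mixed-integer programs based on $\epsilon$-dominance. Their guarantees hold for every selection rule but give no size bound independent of the game. We know of no earlier such bound for RM+.

Double Oracle (McMahan, Gordon and Blum 2003) grows a pure portfolio by adding best responses. Totally corrective boosting (Warmuth, Liao and Rätsch 2006) needs only $O(\epsilon^{-2}\log m)$ opponent strategies against $m$ actions, but it uses entropy projections as its solver.

The bias approach of Brown et al. (2018) and the gradient-based transformations of Kubíček, Burch and Lisý (2024) perturb a blueprint. Theorem 6 shows that portfolios of this shape can be near-optimal. Its bias direction aggregates constraints by their Lagrange multipliers, an idea from surrogate programming (Greenberg and Pierskalla 1970).

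Kubíček, Lisý and Sandholm (2026) show that equilibrium selection matters in subgame solving. Leal (2026a; 2026b) studies how the selection depends on the solver, and steers regularized solvers through their reference policy. We steer an unmodified solver through its opponent's strategies.

Our analysis uses the one-step improvement of regret matching (Burch, Moravčík and Schmid 2019) and the monotonicity of its regret norm (Anagnostides et al. 2025). It also uses the view of RM+ as a projected gradient method that is stable when regrets are large (Farina et al. 2023; Cai et al. 2023).

## 3 Preliminaries

We write $\Delta_n$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm and $R_+$ for the positive part of a vector. Throughout, $0<\epsilon\le1$.

In a **matrix game** $G$ with matrix $U\in\mathbb R^{m\times n}$, player 1 chooses $x\in\Delta_m$, player 2 chooses $q\in\Delta_n$, and player 1 receives $u(x,q)=\langle x,Uq\rangle$. Regret matching is invariant under shifts and positive scalings. Except in examples, we therefore subtract the game value and divide by the payoff range, so that **the value is 0 and payoffs lie in $[-1,1]$**.

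The **exploitability** $ex(x)=-\min_q u(x,q)$ is convex and 1-Lipschitz in the $\ell_1$ norm. It vanishes exactly on the set $X^*$ of maximin strategies. The symbol $q^*$ always denotes a minimax strategy, so $Uq^*\le0$. A row is **essential** if some maximin strategy uses it. Row $i$ is inessential exactly when $(Uq^*)_i<0$ for some minimax $q^*$ (Bohnenblust, Karlin and Shapley 1950).

A **regret matching** learner stores a vector $R\in\mathbb R^N$, initially zero. It plays $\sigma(R)=R_+/\|R_+\|_1$, or uniformly if $R_+=0$. Given a utility vector $w$, its instantaneous regret is $r=w-\langle\sigma(R),w\rangle\mathbf 1$. RM updates to $R'=R+r$ (Hart and Mas-Colell 2000), and **RM+** updates to $R'=(R+r)_+$ (Tammelin 2014). The following facts are essentially known.

**Lemma 1.** *Both rules satisfy (a) and (b), and RM+ also satisfies (c).*

- *(a)* $\|R_+\|^2\le\|R'_+\|^2\le\|R_+\|^2+\|r\|^2$.
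- *(b)* $\langle\sigma(R'),r\rangle\ge0$.
- *(c)* $\langle R',r\rangle\ge\|r_+\|^2$ *and* $\|R'\|-\|R\|\le\sqrt N\,\langle\sigma(R'),r\rangle$.

**Proof.** We have $\langle R_+,r\rangle=0$. Hence $\|R_+\|^2=\langle R_+,R+r\rangle\le\|R_+\|\|R'_+\|$. Together with $\|R'_+\|\le\|R_++r\|$, this gives (a).

Every term of $\langle R'_+-R_+,r\rangle=\langle R'_+,r\rangle$ is nonnegative. This gives (b) unless $R'_+=0$, in which case $R_+=0$ and the strategy is unchanged.

Under RM+, a coordinate with $r_i>0$ contributes exactly $r_i^2$ to that sum. Finally, $\|R'\|^2=\langle R',R+r\rangle\le\|R'\|\|R\|+\|R'\|_1\langle\sigma(R'),r\rangle$. ∎

Over any interval, the instantaneous regrets of an action sum to at most the increase of its stored regret. By (a), total regret after $t$ rounds is therefore $O(\sqrt t)$. Also, once $R_+\ne0$, this remains true, and $\sigma$ is locally Lipschitz there.

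In an **extensive-form game** with perfect recall, $x$ ranges over the sequence-form polytope $X$ of player 1, and $q\in\Delta_n$ over the mixed strategies of player 2. We keep the same normalization and ignore information sets with one action. Let $r_I(\pi,q)$ be the vector of counterfactual regrets at information set $I$ when player 1 uses the behavioral strategy $\pi$. It is linear in $q$. If $x$ is the sequence form of $\pi$, the standard decomposition (Zinkevich et al. 2007; Farina, Kroer and Sandholm 2019) states that

$$u(y,q)-u(x,q)=\sum_I\langle y_I,r_I(\pi,q)\rangle\qquad(y\in X),\tag{1}$$

where $y_I$ lists the realization weights of the actions at $I$. **CFR** and **CFR+** run RM and RM+, respectively, at every information set. A matrix game is the case of one information set.

We also use the following consequence of Brouwer's theorem (Hartman and Stampacchia 1966). If $B\subset\mathbb R^n$ is nonempty, compact and convex, and $\Phi:B\to\mathbb R^n$ is continuous, then some $q\in B$ minimizes $\langle\,\cdot\,,\Phi(q)\rangle$ over $B$.

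## 4 Portfolios

A **portfolio** of size $k$ is a list $P=(q^0,\dots,q^{k-1})$ of mixed strategies of player 2. In the **restricted game**, player 2 secretly picks one of them, while player 1 is unrestricted.

### 4.1 Strategy Optimization

In round $t=0,1,\dots$, simultaneous RM+ plays $x_t=\sigma(R_t)$ and $p_t=\sigma(Q_t)$, starting from $R_0=0$ and $Q_0=0$. With $w_t=\sum_l p_t(l)Uq^l$ and $c_t=\langle x_t,w_t\rangle$, the updates are

$$R_{t+1}=(R_t+w_t-c_t\mathbf 1)_+,\qquad Q_{t+1}(l)=\big(Q_t(l)+c_t-u(x_t,q^l)\big)_+ .$$

By the regret bound, the averages $\bar x_T=\frac1T\sum_{t<T}x_t$ approach the maximin set of the restricted game.

**Definition 2.** The *RM+ exploitability* of $P$ is $ex_{RM+}(G,P)=\limsup_{T\to\infty}ex(\bar x_T)$.

This is the measure of Drabent et al., with the update convention made explicit. We record two estimates for later use. Lemma 1(c) gives $\|Q_{t+1}\|-\|Q_t\|\le\sqrt k\,\langle x_t,w_t-w_{t+1}\rangle$. Summing by parts,

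$$\|Q_{t''}\|-\|Q_{t'}\|\le\sqrt k\Big(c_{t'}-c_{t''}+\sum_{t'<t\le t''}\langle x_t-x_{t-1},w_t\rangle\Big).\tag{2}$$

For $y\in\Delta_m$ and nonzero $R\ge0$, define

$$D_y(R)=\|y\|\|R\|-\langle y,R\rangle=\tfrac12\|y\|\|R\|\,\Big\|\tfrac{y}{\|y\|}-\tfrac{R}{\|R\|}\Big\|^2 .$$

Both unit vectors have $\ell_1$ norm at least 1, so normalizing them in $\ell_1$ at most doubles their $\ell_1$ distance. Thus

$$\|\sigma(R)-y\|_1^2\le\frac{8m\,D_y(R)}{\|y\|\|R\|}.\tag{3}$$

### 4.2 Problems with Simpler Portfolios

Drabent et al. show that pure portfolios fail on the matrix $-I$ under the worst selection. A small perturbation of their example defeats every selection rule.

**Proposition 3.** *Let $n\ge2$ and $U_{ij}=-\mathbf 1[i=j]-i/n^3$ for $1\le i,j\le n$. For every pure portfolio of size less than $n$, the restricted maximin strategy is unique and loses at least $1-2/n$ relative to the game value.*

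**Proof.** Let $i_0$ be the first column outside the portfolio. Row $i_0$ guarantees $-i_0/n^3$ in the restricted game. A strategy with mass $\mu$ on earlier rows and $\mu'$ on later rows guarantees at most $-\mu/n-(i_0-n\mu+\mu')/n^3$. This is smaller unless $\mu=\mu'=0$. In the original game, row $i_0$ guarantees less than $-1$, while uniform play guarantees at least $-2/n$. ∎

**Proposition 4.** *There is a game with an inessential row in which every portfolio of size one has RM+ exploitability at least $1/12$.*

**Proof.** Take the rows $(1,0)$, $(0,3)$ and $(0,0)$. The value is $3/4$, the payoff range is 3, and the last row is never a best response. If the first two rows tie against the portfolio, RM+ always gives them equal probability. Otherwise its averages converge to the better row. In both cases the limit guarantees at most $1/2$. ∎

## 5 The Size of Near-Optimal Portfolios

Our main result shows that two more strategies are enough in every game.

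**Theorem 5.** *For every zero-sum matrix game $G$ and every $\epsilon\in(0,1]$, there is a portfolio $P$ of at most three mixed strategies with $ex_{RM+}(G,P)\le\epsilon$.*

The main constructions contain $q^*$ and a biased copy

$$q^\gamma=(1-\gamma)q^*+\gamma q.$$

Player 2 uses $q^\gamma$ while it is profitable, which pushes player 1 in a direction that we choose. Player 2 then returns to $q^*$, against which player 1 has no reason to move. The difficulty is that player 2 reacts late, so player 1 overshoots. Since RM+ is scale-invariant, a small $\gamma$ does not by itself prevent this. We handle the overshoot in three ways, depending on the game.

### 5.1 Games with an Inessential Action

An inessential row gives player 1 a large regret vector in the first round, while the regrets of player 2 remain of order $\gamma$. Player 1 then moves slowly, and player 2 reacts quickly.

Choose $q^*$ with $d=Uq^*\ne0$. Let $S=\{i:d_i=0\}$ and $\alpha=\min_{i\notin S}|d_i|$. Let $x^\circ$ be the maximin strategy of least Euclidean norm. The optimality conditions for $x^\circ$ provide $\lambda\in\mathbb R^n_+$ and $\nu\in\mathbb R$ with

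$$x^\circ=(U\lambda+\nu\mathbf 1)_+,\qquad\langle x^\circ,U\lambda\rangle=0.\tag{4}$$

**Theorem 6.** *Suppose $G$ has an inessential row. Set*

$$q=\frac{\lambda+q^*}{\|\lambda+q^*\|_1},\qquad\gamma=\frac{\epsilon^2\alpha^3}{10^5\,m^4},\qquad P=(q^*,q^\gamma).$$

*Then simultaneous RM+ satisfies $\limsup_t\|x_t-x^\circ\|_1\le\epsilon$, and so $ex_{RM+}(G,P)\le\epsilon$. For rational inputs, $P$ can be computed in polynomial time.*

The proof is in Appendix A. By Proposition 4, size two is optimal for this class.

### 5.2 Anticipating the Overshoot

If the run stops in finite time and its endpoint depends continuously on $q$, a fixed-point argument can compensate for the overshoot. We state this for CFR and CFR+ so that we can reuse it in Section 6. Under *alternating* updates, player 1 updates first, and player 2 computes its regrets against $x_{t+1}$.

**Lemma 7.** *Fix $q^-\in\Delta_n$, $\gamma\in(0,1]$ and $t_0\ge1$. Let $B=(1-\frac\epsilon2)\Delta_n+\frac\epsilon2q^-$. For each $q\in B$, run CFR or CFR+, simultaneous or alternating, on a portfolio that begins with $q^*,q^\gamma$. Write $v_t=u(x_t,q)$. Suppose that throughout $B$:*

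1. *Each $x_t$ depends continuously on $q$, and $Q_{t_0}(1)>0$.*
2. *For $t\ge t_0$, player 2 uses only $q^*$ and $q^\gamma$, and we have $u(x_t,q^*)=0$ and $v_{t+1}\ge v_t$. Moreover, $x_{t+1}=x_t$ if $p_t(1)=0$.*
3. *Some strategy $y$, which may depend on $q$, has $u(y,q^*)=0<u(y,q)$.*

*Then, for some $q\in B$, the sequence $x_t$ is eventually constant with exploitability at most $\epsilon$.*

**Proof.** Abbreviate $p_t(1)$ to $p_t$. For $t\ge t_0$, the instantaneous regrets of $q^*$ and $q^\gamma$ are $\gamma p_tv$ and $-\gamma(1-p_t)v$. Here $v=v_t$ for simultaneous updates and $v=v_{t+1}$ for alternating updates.

Suppose $v_t\le0$ for all $t\ge t_0$. Then $p_t\ge p_{t_0}>0$, so the regret of player 1 against $y$ grows linearly. This contradicts (1) and Lemma 1(a). The increasing, relatively open sets $\{q:v_t>0\}$, for $t\ge t_0$, therefore cover $B$. By compactness, there are $\tau\ge t_0$ and $\eta>0$ such that $v_t\ge\eta$ for all $t\ge\tau$ and all $q\in B$.

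The entries of $Q_\tau$ lie in $[-2\tau,2\tau]$. From round $\tau$ on, $Q_t(0)$ is nondecreasing and $Q_t(1)$ is nonincreasing. There are two kinds of rounds with $p_t>0$:

- If $p_t\ge\frac12$, then $Q_t(0)\le Q_t(1)\le2\tau$, and $Q_t(0)$ rises by at least $\gamma\eta/2$.
- If $0<p_t<\frac12$, then $Q_t(1)>0$, and it falls by at least $\gamma\eta/2$ or to zero.

The number of such rounds is bounded uniformly in $q$, and once $p_t=0$ it stays zero. Hence all runs are constant from a common round $T$ on.

Apply the fixed-point statement of Section 3 to $\Phi_j(q)=u(x_T(q),e_j)$. It gives $q\in B$ such that $u(x_T,q')\ge v_T>0$ for every $q'\in B$. Thus $(1-\frac\epsilon2)u(x_T,e_j)+\frac\epsilon2>0$ for every $j$, and $ex(x_T)\le\epsilon$. ∎

### 5.3 The Benefit of a Third Strategy

Let $\ell(q)$ be the mean of the entries of $Uq$, which is the payoff of uniform play against $q$. The hardest case is the following.

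**Proposition 8.** *Suppose every row is essential, $\operatorname{rank}U\ge2$, and $\ell$ takes both signs on $\Delta_n$. Then there is a portfolio $(q^*,q^\gamma,\tilde q)$ on which the iterates $x_t$ of simultaneous RM+ converge to a strategy with exploitability at most $\epsilon$.*

The full proof is in Appendix B. The strategy $\tilde q$ almost ties with $q^*$ against uniform play, but it distinguishes between the rows. The first round therefore creates large regrets for player 1 and small regrets for player 2. Player 2 may return to $\tilde q$ later, and the main work is to show that these returns act only as a reflecting boundary for player 1.

**Proof of Theorem 5.** If some row is inessential, apply Theorem 6. Otherwise some maximin strategy $y^*$ has full support, and hence $Uq^*=0$. One of the following cases applies.

*The rank is at most one.* Every column is a convex combination of two extreme columns. With these as the portfolio, the restricted game has the same maximin strategies as $G$.

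*We have $\ell\ge0$ on $\Delta_n$.* Uniform play is maximin, and RM+ never leaves it on the portfolio $(q^*)$.

*We have $\ell\le0$ on $\Delta_n$, and $\ell(q^-)<0$ for some $q^-$.* Apply Lemma 7 to $(q^*,q)$ with $\gamma=t_0=1$. For $q\in B$, the vector $Uq$ has negative mean. It also has a positive entry, because $\langle y^*,Uq\rangle\ge0$. This gives condition 3. After one round, $R_1\ne0$ and $Q_1=(0,-\ell(q)/2)$, which gives condition 1. Condition 2 follows from $w_t=p_t(1)Uq$ and Lemma 1(b).

*The rank is at least two and $\ell$ takes both signs.* Apply Proposition 8. ∎

## 6 Extensive-Form Games

In practice, player 1 runs CFR on a game tree. We consider two conditions on the normalized game.

- **(R)** Player 2 has a strategy $q^-$ with $u(x,q^-)>0$ for every $x\in X$.
- **(N)** For every information set $I$ of player 1, some $q$ has $r_I(\pi^{\mathrm{unif}},q)\ne0$, where $\pi^{\mathrm{unif}}$ is uniform play.

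Condition (R) can be enforced by letting player 2 resign at the root for a sufficiently large loss. In the original payoff units, this changes neither the value nor any exploitability.

Condition (N) is generic when chance probabilities are positive. Against a fully mixed $q$, the difference between two counterfactual values at $I$ is a nonzero linear function of the terminal payoffs. Hence (N) holds outside finitely many hyperplanes.

**Theorem 9.** *Consider a finite two-player zero-sum game with perfect recall that satisfies (R) and (N). Fix CFR or CFR+, with zero initial regrets and either simultaneous or alternating updates. For every $\epsilon\in(0,1]$, there is a portfolio of three mixed strategies on which the sequence-form strategy of player 1 is eventually constant and has exploitability at most $\epsilon$.*

The proof is in Appendix C. The third strategy is played only in the first round, where it gives every information set a positive regret. This supplies the continuity required by Lemma 7.

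## 7 Conclusions

Under adversarial equilibrium selection, the worst-case portfolio size grows with the required accuracy. Under simultaneous RM+, it is two or three. When player 1 has an inessential action, an exact blueprint and one efficiently computable biased copy are enough.

We do not know whether two strategies suffice in every matrix game, or whether our three-strategy portfolios can be found efficiently. It also remains to treat approximate blueprints, bounded iteration budgets, and depth-limited games in which the opponent acts before choosing from the portfolio.

## Appendix A. Proof of Theorem 6

The game value and $q^*$ are found by linear programming. The strategy $x^\circ$ is found exactly by convex quadratic programming (Kozlov, Tarasov and Khachiyan 1979), after which (4) is a linear system of equalities and inequalities. All of this takes polynomial time.

Write $a=Uq$, $s_t=\gamma p_t(1)$ and $v_t=\langle x_t,a\rangle$, so that $w_t=d+s_t(a-d)$. Set

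$$t_1=\lceil64m/\alpha^2\rceil,\qquad t_0=2t_1\le130m/\alpha^2,\qquad\beta=\alpha/(2m).$$

Since $m\ge2$, the choice of $\gamma$ gives $8\gamma t_0\le\beta\le\alpha/4$.

**Rows outside $S$ disappear.** Let $\mu_t=-\langle x_t,d\rangle\ge0$. The instantaneous regret of row $i$ is within $4\gamma$ of $d_i+\mu_t$. Lemma 1(b) therefore gives $\mu_{t+1}\le\mu_t+4\gamma$.

By Lemma 1(a), $\|R_{t_1}\|\le2\sqrt{mt_1}\le t_1\alpha/4$. Considering a row of $S$, we find $t<t_1$ with $\mu_t\le\alpha/4+4\gamma$. Thus $\mu_t\le\alpha/4+4\gamma t_0$ for $t_1\le t<t_0$. In each of these $t_1$ rounds, every row outside $S$ has instantaneous regret at most $-\alpha/2$. Its stored regret is therefore zero at time $t_0$.

For a row in $S$ and $1\le t\le t_0$, the first $t$ instantaneous regrets sum to at least $\mu_0-4\gamma t_0\ge\beta$. These rows are not clipped before $t_0$, and $\|R_t\|\ge\beta\sqrt{|S|}$ for all $t\ge t_0$.

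By induction, $x_t$ is supported on $S$ from then on, because other rows have instantaneous regret at most $-\alpha+4\gamma<0$. From now on we restrict all vectors indexed by rows to $S$.

**The form of the iterates.** For $t\ge t_0$, we have $w_t=s_ta$ and $c_t=s_tv_t$. By Lemma 1(b), $v_t$ is nondecreasing. If row $i$ is clipped, then $a_i<v_t$, so its later instantaneous regrets are nonpositive. Consequently

$$R_t=(\theta_ta+\nu_t\mathbf 1)_+,\qquad\theta_t=\sum_{l<t}s_l,\qquad\nu_t=-\sum_{l<t}c_l .$$

Any distribution $x=(\theta a+\nu'\mathbf 1)_+$ with $\theta\ge0$ is the unique distribution of least norm among those $y$ with $\langle y,a\rangle\ge\langle x,a\rangle$. Indeed, each such $y$ satisfies

$$\langle y,x\rangle\ge\theta\langle y,a\rangle+\nu'\ge\theta\langle x,a\rangle+\nu'=\|x\|^2.$$

The strategy $x^\circ$ is supported on $S$. By (4), it has this form and satisfies $\langle x^\circ,a\rangle=0$. It is therefore the only distribution of this form that is orthogonal to $a$.

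Suppose that $v_t<0$ for all $t\ge t_0$. Then $\|x_t\|\le\|x^\circ\|$. The restricted game has value 0 and the averages approach its maximin set, so $v_t\to0$. Every limit point of $x_t$ then equals $x^\circ$, and we are done.

**The overshoot is small.** Otherwise, let $\tau\ge t_0$ be the first time with $v_\tau\ge0$. By the intermediate value theorem, we find a vector $\tilde R=(\theta a+\nu'\mathbf 1)_+$ orthogonal to $a$, as follows.

- If $\tau>t_0$, interpolate the parameters between times $\tau-1$ and $\tau$.
- If $\tau=t_0$, lower $\theta$ from $\theta_{t_0}$ towards 0. At $\theta=0$ the inner product with $a$ is nonpositive. Indeed, $x^\circ_i$ is a nondecreasing function of $a_i$, so the mean of $a$ is at most $\langle x^\circ,a\rangle=0$.

In both cases $\|\tilde R-R_\tau\|\le\gamma t_0\sqrt{|S|}<\|R_\tau\|$. Thus $\tilde R$ is a positive multiple of $x^\circ$. Since $D_{x^\circ}$ is 2-Lipschitz, $D_{x^\circ}(R_\tau)\le2\gamma t_0\sqrt m$.

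Now let $t\ge\tau$. Lemma 1(c) gives

$$\|R_t\|-\|R_\tau\|\le\sqrt m\sum_{\tau\le l<t}s_l(v_{l+1}-v_l)\le\gamma\sqrt m.$$

We have $\langle x^\circ,w_l\rangle=0$, and the instantaneous regret of $q^*$ is $c_l$. Hence

$$\langle x^\circ,R_\tau-R_t\rangle\le\sum_{\tau\le l<t}c_l\le Q_t(0).$$

All instantaneous regrets of player 2 have absolute value at most $2\gamma$, so $\|Q_{t_0}\|\le3\gamma t_0$. By (2) and the monotonicity of $v_t$, we get $\|Q_t\|\le3\gamma t_0+6\gamma$.

Adding these estimates gives $D_{x^\circ}(R_t)\le6\gamma t_0\sqrt m$. Since $\|x^\circ\|\|R_t\|\ge\beta$, inequality (3) yields

$$\|x_t-x^\circ\|_1^2\le48m^{3/2}\gamma t_0/\beta\le\epsilon^2.\qquad∎$$

## Appendix B. Proof of Proposition 8

Let $y^*$ be a maximin strategy with full support, and recall that $Uq^*=0$. We choose $\tilde q$ first, then $q$, and finally $\gamma$.

### B.1 The Third Strategy

The set $\{q\in\Delta_n:\ell(q)=0\}$ contains a strictly positive vector, so it spans $\ker\ell$. Since $\operatorname{rank}U\ge2$, it contains a strategy $q_0$ with $g_0=Uq_0\ne0$. The vector $g_0$ has mean zero, so $\beta=\|(g_0)_+\|/4$ is positive.

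Let $D(R)=\min_{y\in X^*}D_y(R)$. On the compact set $\{R\ge0:\beta\le\|R\|\le2\beta\}$, the continuous functions $D(R)$ and $ex(\sigma(R))$ have the same zeros. We can therefore choose $\delta>0$, and then $\eta>0$, such that on this set

$$D(R)\le2\delta\ \Rightarrow\ ex(\sigma(R))\le\epsilon/2,\qquad ex(\sigma(R))\le2\eta\ \Rightarrow\ D(R)\le\delta.\tag{5}$$

Obtain $\tilde q$ by moving $q_0$ slightly towards a column with positive mean. We arrange that $g=U\tilde q$ has mean $\rho\in(0,\delta/2]$, and that

$$b=(g-\rho\mathbf 1)_+/3$$

has norm in $[\beta,2\beta]$. The cone $W=\{R\ge0:\langle R,g\rangle\ge0\}$ contains $b$ and $X^*$.

### B.2 The Bias Direction

For $a\in\mathbb R^m$, let $F(R)=a-\langle\sigma(R),a\rangle\mathbf 1$ on $\{R\ge0:\|R\|\ge\beta/2\}$. Extend $F$ to a bounded Lipschitz map on $\mathbb R^m$.

We use the existence theorem for projected dynamical systems (Dupuis and Nagurney 1993). For a polyhedron $W$, a bounded Lipschitz map $F$ and $b\in W$, there is a unique absolutely continuous $Y:[0,\infty)\to W$ with $Y(0)=b$ whose derivative is almost everywhere the projection of $F(Y)$ onto the tangent cone of $W$ at $Y$. Since our $W$ is a cone,

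$$\dot Y=F(Y)-\omega,\qquad\langle\omega,R\rangle\le0\ \ (R\in W),\qquad\langle\omega,Y\rangle=\langle\omega,\dot Y\rangle=0 .$$

In particular, $\dot Y$ and $\omega$ are bounded. Write $v(\theta)=\langle\sigma(Y(\theta)),a\rangle$. The solution has the following properties.

- Its norm is constant, because $\langle Y,F(Y)\rangle=0$. The extension of $F$ is therefore never used.
- It depends continuously on $a$. Two solutions satisfy $\langle\omega-\omega',Y-Y'\rangle\ge0$, so Gronwall's inequality applies.
- Multiplying $a$ by a positive number rescales time, by uniqueness.
- The function $v$ is nondecreasing, because $\dot v=\langle F(Y),\dot Y\rangle/\|Y\|_1=\|\dot Y\|^2/\|Y\|_1$.

For $y\in W\cap\Delta_m$, we have $0\le D_y(Y)\le2\beta$ and $\langle y,\omega\rangle\le0$. Hence

$$\frac{d}{d\theta}D_y(Y)\le v-\langle y,a\rangle,\qquad\int_0^\theta v\ \ge\ \theta\langle y,a\rangle-2\beta.\tag{6}$$

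**Lemma 10.** *There are $q\in\Delta_n$ and $0\le\Theta_1<\Theta_2$ such that, for $a=Uq$:*

1. *Either $\Theta_1=0$ or $v(\Theta_1)<0$.*
2. *We have $\int_0^{\Theta_2}v_+=\delta$.*
3. *We have $ex(\sigma(Y(\theta)))\le\epsilon/2$ for all $\theta\in[\Theta_1,\Theta_2]$.*

**Proof.** For $\lambda\in\mathbb R^n_+$, let $x[\lambda]$ be the strategy $\sigma(Y(1))$ obtained with $a=U\lambda$. Define $\Phi(\lambda)=U^\top x[\lambda]+\eta\mathbf 1$. Monotonicity of $v$ and (6) with $y=y^*$ give

$$\langle\lambda,\Phi(\lambda)\rangle\ge\eta\|\lambda\|_1-2\beta.$$

Apply the fixed-point statement on $\{\lambda\ge0:\|\lambda\|_1\le3\beta/\eta\}$. Comparing the resulting $\lambda$ with the origin gives $\langle\lambda,\Phi(\lambda)\rangle\le0$, so the norm constraint is slack. It follows that $\Phi(\lambda)\ge0$ and $\langle\lambda,\Phi(\lambda)\rangle=0$.

Write $\lambda=\Theta_1q$ with $q\in\Delta_n$, choosing $q$ arbitrarily if $\lambda=0$. For $a=Uq$, we have $ex(\sigma(Y(\Theta_1)))\le\eta$, and either $\Theta_1=0$ or $v(\Theta_1)=-\eta$. Since $\operatorname{rank}U\ge2$, we can perturb $q$ so that $a$ is not a multiple of $g$. By continuity, we can do so while keeping statement 1 and the bound $ex(\sigma(Y(\Theta_1)))\le2\eta$.

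Some $y\in W\cap\Delta_m$ now has $\langle y,a\rangle>0$. Otherwise Farkas' lemma gives $a=-\kappa g-\xi$ with $\kappa\ge0$ and $\xi\ge0$. Then $0\le\langle y^*,a\rangle\le-\langle y^*,\xi\rangle$ forces $\xi=0$, a contradiction.

By (6), $\int_0^\theta v\to\infty$, so some $\Theta_2>\Theta_1$ satisfies statement 2. By (5), $D(Y(\Theta_1))\le\delta$. By (6), $D(Y(\theta))\le2\delta$ on $[\Theta_1,\Theta_2]$. Statement 3 follows from (5). ∎

### B.3 The Discrete Run

Fix $q,\Theta_1,\Theta_2$ from Lemma 10. The restricted game has columns $0$, $\gamma a$ and $g$. Below, $\gamma$ is sufficiently small. Constants may depend on everything chosen so far, but not on $\gamma$ or $t$. Set

$$s_t=\gamma p_t(1),\quad z_t=p_t(2),\quad Z_t=Q_t(2),\quad v_t=\langle x_t,a\rangle,\quad h_t=\langle x_t,g\rangle,\quad\theta_t=\sum_{1\le l<t}s_l .$$

Then $w_t=s_ta+z_tg$ and $c_t=s_tv_t+z_th_t$. The first round gives

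$$R_1=b+O(\gamma),\qquad Q_1=\big(\rho/3+O(\gamma),\ \rho/3+O(\gamma),\ 0\big).$$

In particular, $\|Q_1\|\le\rho/2$. Also $h_1\ge4\gamma$, because $\langle\sigma(b),g\rangle>\rho$. By Lemma 1(a), $\|R_t\|\ge\beta/2$ and $\|Q_t\|\ge\rho/3$ for all $t\ge1$. Thus $z_t\le3Z_t/\rho$.

Let $\tau\le\infty$ be the first $t\ge1$ at which one of the following inequalities fails:

$$\theta_t\le\Theta_2,\qquad\|Q_t\|\le\rho,\qquad\|R_t\|\le3\beta,\qquad z_t\le1/2.\tag{7}$$

Put $\hat g=\max_ig_i>0$. There are an integer $L$ and a constant $\kappa>0$ such that, for $1\le t<\tau$,

$$\|R_{t+1}-R_t\|+\|x_{t+1}-x_t\|_1\le L(s_t+z_t),\tag{8}$$

$$h_{t+1}-h_t\ge\kappa z_t\,\mathbf 1[h_t\le\hat g/2]-Ls_t.\tag{9}$$

Inequality (8) holds because $\sigma$ is Lipschitz on nonnegative vectors of norm at least $\beta/2$. For (9), let $R'=(R_t+z_t(g-h_t\mathbf 1))_+$. Lemma 1(c) gives

$$\langle\sigma(R'),g\rangle-h_t\ge z_t(\hat g-h_t)^2/\|R'\|_1.$$

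The denominator is bounded by (7), and $\|R_{t+1}-R'\|=O(s_t)$. This proves (9).

**Lemma 11.** *For all finite $1\le t\le\tau$, we have $h_t\ge-O(\gamma)$ and $z_t=O(\gamma)$. Whenever $z_t>0$, we also have $|h_t|=O(\gamma)$. Moreover, $\sum_{1\le t<\tau}(s_t+z_t)=O(1)$.*

**Proof.** We consider only times up to $\tau$. The update $Z_{t+1}=(Z_t+s_tv_t-(1-z_t)h_t)_+$ shows that, for $t<\tau$,

$$h_t\le-4\gamma\ \Rightarrow\ Z_{t+1}\ge Z_t+\gamma,\qquad h_t\ge4\gamma\ \Rightarrow\ Z_{t+1}\le(Z_t-\gamma)_+ .$$

By (7), $z_t\ge Z_t/(2\rho)$. With $K=\lceil2\rho(L+1)/\kappa\rceil$, inequality (9) therefore gives

$$Z_t\ge K\gamma\ \Rightarrow\ h_{t+1}\ge\min\{h_t+\gamma,\ 4\gamma\}.$$

Inequality (9) also shows that $h_t$ falls by at most $L\gamma$ per round.

*Lower bound on $h_t$.* Consider a maximal interval of times with $h_t\le-4\gamma$. Its first value is at least $-(4+L)\gamma$. After $K$ rounds we have $Z_t\ge K\gamma$, so $h_t$ increases for the rest of the interval. Hence $h_t\ge-C_1\gamma$, where $C_1=4+L(K+1)$.

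*Upper bound on $Z_t$.* It follows that $Z_t$ rises by at most $(C_1+1)\gamma$ per round. Consider a maximal interval with $Z_t\ge K\gamma$. Since $Z_1=0$, its first value is at most $(K+C_1+1)\gamma$. After $C_1+4$ rounds, $h_t\ge4\gamma$ holds for the rest of the interval, so $Z_t$ stops rising. Hence $Z_t\le C_2\gamma$ for an integer constant $C_2$, and $z_t=O(\gamma)$.

*Upper bound on $h_t$ when $z_t>0$.* By (8), $h_t$ now changes by $O(\gamma)$ per round. Consider a maximal interval with $h_t\ge4\gamma$. If it starts at $t=1$, then $Z_t=0$ throughout. Otherwise it starts with $h_t=O(\gamma)$, and $Z_t=0$ after its first $C_2$ rounds. In both cases, $z_t>0$ implies $h_t=O(\gamma)$.

*The sum.* For small $\gamma$, the indicator in (9) can now be dropped. Summing (9) gives $\kappa\sum z_t\le2+L\sum s_t$, and $\sum s_t\le\Theta_2+\gamma$. ∎

**Lemma 12.** *For all finite $1\le t\le\tau$, we have $\|R_t-Y(\theta_t)\|=O(\sqrt\gamma)$.*

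**Proof.** Let $E_t=R_t-Y(\theta_t)$. Let $\xi_t\ge0$ be the vector added by clipping in round $t$, so that $\langle\xi_t,R_{t+1}\rangle=0$. For $1\le t<\tau$,

$$E_{t+1}-E_t=\int_{\theta_t}^{\theta_{t+1}}\big(F(R_t)-F(Y)+\omega\big)\,d\theta+z_t(g-h_t\mathbf 1)+\xi_t .$$

Both $R$ and $Y$ are bounded and move by $O(\gamma)$ during this round. We bound the inner product of each term with $E_{t+1}$.

- Since $F$ is Lipschitz, $\langle F(R_t)-F(Y),E_{t+1}\rangle\le O(\|E_t\|^2+\gamma)$.
- Since $h_{t+1}\ge-O(\gamma)$, adding $O(\gamma)$ to a coordinate with $g_i=\hat g$ moves $R_{t+1}$ into $W$. Together with $\langle\omega,Y\rangle=0$, this gives $\langle\omega,E_{t+1}\rangle\le O(\gamma)$.
- If $z_t>0$, then $|h_t|$ and $|h_{t+1}|$ are $O(\gamma)$. Since $\langle g,Y\rangle\ge0$, we get $z_t\langle g-h_t\mathbf 1,E_{t+1}\rangle\le O(\gamma z_t)$.
- Since $Y\ge0$, we have $\langle\xi_t,E_{t+1}\rangle\le0$.

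Using $\|E_{t+1}\|^2-\|E_t\|^2\le2\langle E_{t+1}-E_t,E_{t+1}\rangle$, we obtain, for a constant $C$,

$$\|E_{t+1}\|^2\le(1+Cs_t)\|E_t\|^2+C\gamma(s_t+z_t).$$

Now $\|E_1\|=O(\gamma)$ and $\sum(s_t+z_t)=O(1)$. Iterating gives $\|E_t\|^2=O(\gamma)$. ∎

### B.4 The Limit

By Lemma 11, $\|w_t\|_\infty=O(\gamma)$ for $1\le t\le\tau$. By (8), the total variation of $x_t$ over these times is $O(1)$. Inequality (2) therefore gives

$$\|Q_t\|\le\rho/2+O(\gamma)\qquad(1\le t\le\tau).\tag{10}$$

Suppose that $\tau$ is finite. By (10) and Lemmas 11 and 12, the last three inequalities of (7) still hold at time $\tau$. Hence $\Theta_2<\theta_\tau\le\Theta_2+\gamma$.

Let $\theta^0=\inf\{\theta:v(\theta)>0\}$, and let $t'\ge1$ be the first time with $\theta_{t'}\ge\theta^0$. The instantaneous regret of $q^*$ is $c_t$. Lemmas 10–12 give

$$Q_\tau(0)\ge\sum_{t'\le t<\tau}(s_tv_t+z_th_t)=\int_{\theta^0}^{\Theta_2}v\,d\theta+O(\sqrt\gamma)=\delta+O(\sqrt\gamma).$$

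This contradicts (10), because $\delta\ge2\rho$. Thus $\tau=\infty$.

It follows that $\theta_t$ converges to some $\theta_\infty\le\Theta_2$. By Lemma 11 and (8), $c_t\to0$ and $x_t$ converges to some $x_\infty$. By Lemma 12,

$$\|x_\infty-\sigma(Y(\theta_\infty))\|_1=O(\sqrt\gamma).$$

If $\theta_\infty<\Theta_1$, then $\langle x_\infty,a\rangle\le v(\Theta_1)+O(\sqrt\gamma)<0$. The instantaneous regret $c_t-\gamma v_t$ of $q^\gamma$ would then have a positive limit, contradicting (10).

Therefore $\theta_\infty\in[\Theta_1,\Theta_2]$. Lemma 10 gives $ex(x_\infty)\le\epsilon/2+O(\sqrt\gamma)$, which is at most $\epsilon$ for small $\gamma$. ∎

## Appendix C. Proof of Theorem 9

**The portfolio.** For each information set $I$, consider the affine map

$$q'\mapsto r_I\big(\pi^{\mathrm{unif}},(2q^*+q')/3\big).$$

It is not identically zero on $\Delta_n$. Otherwise, taking $q'=q^*$ and then using linearity would contradict (N).

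We can therefore choose $\tilde q$ near $q^-$ so that all these maps are nonzero at $\tilde q$ and $\zeta=\min_{x\in X}u(x,\tilde q)$ is positive. We verify the conditions of Lemma 7 for the portfolios $(q^*,q^\gamma,\tilde q)$ with small $\gamma$. All $O(\gamma)$ terms are uniform in $q\in B$.

**The first round.** Player 1 faces $(2q^*+\tilde q)/3+O(\gamma)$. At each information set, its instantaneous regret is nonzero and has mean zero, so it has a positive entry.

For every $x$, we have

$$u(x,q^*)\le0,\qquad u(x,q^\gamma)=u(x,q^*)+O(\gamma),\qquad u(x,\tilde q)\ge\zeta.$$

Hence $Q_1(0)$ and $Q_1(1)$ are at least $\zeta/3-O(\gamma)$, while $Q_1(2)\le0$. By induction, every later instantaneous regret of $\tilde q$ is negative, so it is never played again.

All regret vectors have nonzero positive parts from round 1 on. Each $x_t$ is therefore continuous in $q$.

**The run with $\gamma=0$.** Here player 1 faces $q^*$ in every round after the first. Call an action *good* if it maximizes the counterfactual value against $q^*$ when all later decisions use good actions. This defines good actions by backward induction. Call the other actions *bad*.

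If $\pi$ uses only good actions, it is a best response to $q^*$. Moreover, $r_I(\pi,q^*)$ is then zero on good actions and at most $-\alpha$ on bad actions, for a constant $\alpha>0$.

We claim that all bad actions eventually have nonpositive stored regret. Suppose this holds at all information sets after $I$. From then on, the counterfactual values at $I$ form a fixed vector whose largest entries belong to the good actions. The expected value of the current strategy at $I$ is nondecreasing by Lemma 1(b). It tends to the largest entry, since otherwise a regret would grow linearly. The instantaneous regrets of bad actions are thus eventually below a negative constant. This proves the claim by induction.

Choose $t_0\ge2$ so that the claim holds from round $t_0-1$ on. In the update that produces round $t_0$, each bad action then has regret at most $-\alpha$ before any clipping.

**The run with small $\gamma$.** In every round, the mixture played by player 2 is within $O(\gamma)$ of the mixture for $\gamma=0$. Since $t_0$ is fixed, the regrets of player 1 up to round $t_0$ also differ by $O(\gamma)$.

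Thus bad actions have nonpositive regret at time $t_0$. This persists, because their later instantaneous regrets are at most $-\alpha+O(\gamma)<0$. In addition, $Q_{t_0}(1)\ge\zeta/3-O(\gamma)>0$, which completes condition 1.

For $t\ge t_0$, we now have $u(x_t,q^*)=0$. On good actions, the instantaneous regrets equal $\gamma p_t(1)\,r_I(\pi_t,q)$, where $\pi_t$ is the current behavioral strategy. If $p_t(1)=0$, the strategy is unchanged. Otherwise, Lemma 1(b) at each information set and (1) with $y=x_{t+1}$ give $v_{t+1}\ge v_t$. This is condition 2.

Finally, any maximin strategy $y$ satisfies $u(y,q^*)=0$ and $u(y,q)\ge\frac\epsilon2u(y,q^-)>0$ for all $q\in B$. This is condition 3, and Lemma 7 completes the proof. ∎
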